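\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Cost Bound for Adaptive Electricity Scheduling in Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A microgrid must trade energy, operate its batteries and limit the outage of elastic demand without knowing future supply or prices. Huang, Mao and Nelms gave an online algorithm for this task and bounded its average cost between $y^*$ and $y^*+B^*/V$, where $y^*$ is the optimal cost and $V$ is a control parameter. This paper gives a short, self-contained proof, with a constant no larger than $B^*$. The upper bound assumes independent and identically distributed inputs, and the lower bound assumes that the limits on the line to the macrogrid are inactive. The original proof uses both assumptions tacitly, and two examples show that the theorem is false if either is omitted. The main step compares the algorithm with one randomly chosen slot of an independent run of an arbitrary competitor. It needs no optimal stationary policy and no solution of a relaxed or dual problem.
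\end{abstract}

\section{Introduction}

A microgrid (MG) joins renewable generators, batteries and residents behind one connection to the macrogrid. Part of the residential demand, the \emph{quality usage}, may be declined, provided that each resident's long-run outage stays below a contracted level. This requirement is called \emph{quality of service in electricity} (QoSE). The controller seeks the cheapest schedule that meets it and respects the battery capacities.

Huang, Mao and Nelms~\cite{HMN} attach a virtual queue to each battery and each resident, and minimize a queue-weighted cost in every slot. Their main result~\cite[Theorem~4]{HMN} places the average cost $\hat y$ of this algorithm in the range
\begin{equation}\label{eq:source}
y^*\le \hat y\le y^*+B^*/V .
\end{equation}
The proof rests on three structural lemmas, three feasibility theorems, a relaxed problem, and a quoted result that gives the relaxed problem an optimal stationary randomized policy.

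In this paper, we prove \eqref{eq:source} directly. Signed variables turn the slot problem into a minimization over a box, and one paragraph then shows that the algorithm is feasible. For the upper bound, we draw a random slot from an independent run of any competitor. The input of that slot has the same law as the current input and is independent of the queues. The competitor's action can therefore be substituted into the algorithm's own minimization, where the queue terms average out. Beyond elementary properties of expectation, we use only Fatou's lemma and the strong law of large numbers.

The upper bound needs independent and identically distributed (i.i.d.) inputs. The lower bound needs inactive line limits. The statement in~\cite{HMN} lists neither condition, but its proof uses both, and we show that neither can be dropped.

Section~\ref{sec:sys} fixes the model, and Section~\ref{sec:policy} contains the whole proof. The two counterexamples are in Section~\ref{sec:ex}. Section~\ref{sec:related} credits the ideas used and compares the proof with earlier ones. Section~\ref{sec:con} concludes.

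\section{System Model and Problem Formulation}\label{sec:sys}

\subsection{System Model}

The model is that of~\cite{HMN}, with $K$ batteries, $N$ residents and slots $t=0,1,\dots$. We omit $t$ when it is clear, and write $[x]^+=\max\{x,0\}$.

\subsubsection{Supply, Demand and Prices}
The \emph{input} of a slot is $\omega=(P,C,W,\alpha_1,\dots,\alpha_N)$. Here $P\ge0$ is the renewable energy left after basic usage. The buying price $C$ and the selling price $W$ satisfy
\[
0\le W_{min}\le W\le C\le C_{max},\qquad W_{min}<C_{max}.
\]
Resident $n$ requests quality usage $\alpha_n(t)\in[0,\alpha_n^{max}]$, which is i.i.d.\ over time with mean $\lambda_n$. The resident's outage tolerance is $\delta_n\in[0,1]$.

\subsubsection{Storage and Trading}
An \emph{action} $a=(b,I)$ consists of a net charge for each battery and an outage for each resident, taken from the box
\begin{equation}\label{eq:box}
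-D_k^{max}\le b_k\le R_k^{max},\qquad 0\le I_n\le\alpha_n .
\end{equation}
The battery levels follow $E_k(t+1)=E_k(t)+b_k(t)$, starting from given values in $[E_k^{min},E_k^{max}]$. Energy balance determines the net import $G$ and the cost $c$:
\begin{align*}
G&=\sum_k b_k+\sum_n(\alpha_n-I_n)-P,\\
c&=\max\{CG,WG\}.
\end{align*}
Let $\mathcal A(\omega)$ be the set of actions in \eqref{eq:box} that obey the finite \emph{line limits} $-S_{max}\le G\le Q_{max}$. We take it to be nonempty, since otherwise no schedule exists.

The variables of~\cite{HMN} are recovered as $R_k=[b_k]^+$, $D_k=[-b_k]^+$, $Q=[G]^+$, $S=[-G]^+$ and $p_n=\alpha_n-I_n$. Thus $c=QC-SW$, and the bans on simultaneous charging and discharging, or buying and selling, hold automatically.

\subsection{Problem Formulation}

A \emph{policy} chooses $a(t)\in\mathcal A(\omega(t))$ from past and present inputs, possibly at random. It is \emph{feasible} if, almost surely and for all $k$, $n$ and $t$,
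\begin{gather}
E_k^{min}\le E_k(t)\le E_k^{max},\label{eq:bat}\\
\limsup_{T\to\infty}\frac1T\sum_{s<T}I_n(s)\le\delta_n\lambda_n .\label{eq:qose}
\end{gather}
Its mean cost over $T$ slots is $y_T=\frac1T\sum_{t<T}\E c(t)$, and its average cost is $y=\liminf_T y_T$. The optimum $y^*$ is the infimum of $y$ over feasible policies. We use upper and lower limits so as not to presuppose that the time averages converge.

Call a policy \emph{balanced} if, for all $k$ and $n$, as $T\to\infty$,
\begin{equation}\label{eq:bal}
\begin{gathered}
\frac1T\sum_{s<T}\E b_k(s)\to0,\\
\limsup\frac1T\sum_{s<T}\E I_n(s)\le\delta_n\lambda_n .
\end{gathered}
\end{equation}
Every feasible policy is balanced. Indeed, $\sum_{s<T}b_k(s)=E_k(T)-E_k(0)$ is bounded by \eqref{eq:bat}, and Fatou's lemma applies to the bounded averages in \eqref{eq:qose}.

\subsection{Virtual Queues}

Fix a parameter $V$ with
\begin{equation}\label{eq:V}
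0<V\le\min_k\frac{E_k^{max}-E_k^{min}-R_k^{max}-D_k^{max}}{C_{max}-W_{min}} .
\end{equation}
The state $\Theta=(X,Z)$ is defined by $Z_n(0)=0$ and
\begin{align}
X_k(t)&=E_k(t)-E_k^{min}-D_k^{max}-VC_{max},\label{eq:X}\\
Z_n(t+1)&=[Z_n(t)-\delta_n\alpha_n(t)]^++I_n(t).\label{eq:Z}
\end{align}
The Lyapunov function is $L=\frac12\sum_kX_k^2+\frac12\sum_nZ_n^2$.

\section{Optimal Electricity Scheduling}\label{sec:policy}

\subsection{The Scheduling Algorithm}

In each slot, the algorithm picks $a\in\mathcal A(\omega)$ to minimize
\begin{align}
F(\Theta,\omega,a)={}&Vc+\sum_kX_kb_k\nonumber\\
&+\sum_n\bigl[(Z_n+\alpha_n)I_n-\delta_n\alpha_nZ_n\bigr].\label{eq:F}
\end{align}
Ties are broken by any measurable rule that does not look ahead. This is Algorithm~1 of~\cite{HMN}. Its objective differs from $F$ by terms that do not depend on $a$, and its two linear programs cover the cases $G\ge0$ and $G\le0$. Like the proof in~\cite{HMN}, we take the minimization to be exact. We write $\hat y_T$ for the algorithm's mean cost over $T$ slots.

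The two assumptions are as follows.
\begin{itemize}
\item[(A1)] The vectors $\omega(t)$ are i.i.d.\ over time. Their components may depend on one another in any way.
\item[(A2)] The line limits are inactive: in every slot, the algorithm's action minimizes $F$ over the whole box \eqref{eq:box}.
\end{itemize}
Assumption (A2) holds, for instance, if $Q_{max}\ge\sum_kR_k^{max}+\sum_n\alpha_n^{max}$ and $S_{max}\ge P(t)+\sum_kD_k^{max}$ for all $t$. The proof in~\cite{HMN} uses (A1) when it takes the stationary policy's expectations to be unaffected by conditioning on the queues. It uses (A2) when, in its Lemma~1, it alters the traded amount without checking the line limits.

\subsection{Performance Analysis}

Put $m_k=\max\{D_k^{max},R_k^{max}\}$ and $Z_n^{max}=VC_{max}+\alpha_n^{max}$. The constant of~\cite{HMN} and the one obtained here are
\begin{align*}
B^*={}&\tfrac12\sum_km_k^2+\tfrac12\sum_n(2+\delta_n^2)(\alpha_n^{max})^2\\
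&+\sum_nZ_n^{max}(1-\delta_n)\alpha_n^{max},\\
B_0={}&\tfrac12\sum_km_k^2+\tfrac12\sum_n(2\delta_n+\delta_n^2)(\alpha_n^{max})^2 .
\end{align*}
Since $\delta_n\le1$, we have $B_0\le B^*$.

\begin{theorem}\label{th:feas}
Under (A2), the algorithm is feasible, and $Z_n(t)\le Z_n^{max}$ for all $n$ and $t$.
\end{theorem}

\begin{proof}
As a function of $G$, the cost has slopes in $[W_{min},C_{max}]$. On the box, $F$ is therefore strictly decreasing in $b_k$ if $X_k<-VC_{max}$, strictly increasing in $b_k$ if $X_k>-VW_{min}$, and strictly increasing in $I_n$ if $Z_n>VC_{max}$. By (A2), \eqref{eq:X} and \eqref{eq:V},
\begin{align*}
b_k<0&\ \Rightarrow\ X_k\ge-VC_{max}\ \Rightarrow\ E_k\ge E_k^{min}+D_k^{max},\\
b_k>0&\ \Rightarrow\ X_k\le-VW_{min}\ \Rightarrow\ E_k\le E_k^{max}-R_k^{max},\\
I_n>0&\ \Rightarrow\ Z_n\le VC_{max}.
\end{align*}
So no step takes $E_k$ out of $[E_k^{min},E_k^{max}]$ or $Z_n$ above $Z_n^{max}$. Summing $I_n(t)-\delta_n\alpha_n(t)\le Z_n(t+1)-Z_n(t)$ gives
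\begin{equation}\label{eq:out}
\sum_{t<T}I_n(t)\le\delta_n\sum_{t<T}\alpha_n(t)+Z_n(T),
\end{equation}
and the strong law of large numbers yields \eqref{eq:qose}.
\end{proof}

\begin{theorem}\label{th:comp}
Assume (A1), with arbitrary line limits. If a balanced policy has average cost $y$, then for every $T\ge1$,
\[
\hat y_T\le y+\frac{B_0}{V}+\frac{L(0)}{VT}.
\]
\end{theorem}

\begin{proof}
Fix $t$, and let $F(t)$ be the minimum attained by the algorithm in slot $t$. Run the balanced policy on an independent copy of the input sequence, and independently pick one of its first $M$ slots uniformly at random. Let $\omega'$ and $a'=(b',I')$ be the input and the action in that slot.

By (A1), each of $\omega(t)$ and $\omega'$ is independent of $\Theta(t)$, and they have the same law. Hence\footnote{The minimum of $F$ is lower semicontinuous in $(\Theta,\omega)$, and so is measurable. For fixed $t$, every term under an expectation is bounded.}
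\begin{align*}
\E F(t)&=\E\min_{a\in\mathcal A(\omega')}F(\Theta(t),\omega',a)\le\E F(\Theta(t),\omega',a')\\
&\le Vy_M+\sum_k\E X_k(t)\,\E b_k'\\
&\quad+\sum_n\bigl[(\E Z_n(t)+\alpha_n^{max})\,\E I_n'-\delta_n\lambda_n\E Z_n(t)\bigr].
\end{align*}
The last step uses $\alpha_n'\le\alpha_n^{max}$ and the independence of $\Theta(t)$ from $(\omega',a')$. Now $\E b_k'$ and $\E I_n'$ are the averages in \eqref{eq:bal} over $M$ slots, and $Z_n(t)\ge0$. Letting $M\to\infty$ along a sequence with $y_M\to y$, and using $\lambda_n\le\alpha_n^{max}$, we get
\begin{equation}\label{eq:key}
\E F(t)\le Vy+\sum_n\delta_n(\alpha_n^{max})^2 .
\end{equation}

Next, square the queue updates. Since $I_n^2\le2\alpha_nI_n$,
\begin{align*}
X_k(t+1)^2&\le X_k^2+2X_kb_k+m_k^2,\\
Z_n(t+1)^2&\le(Z_n-\delta_n\alpha_n)^2+2(Z_n+\alpha_n)I_n .
\end{align*}
Halving and adding these shows that $L(t+1)-L(t)+Vc(t)$ is at most
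\[
F(t)+\tfrac12\sum_km_k^2+\tfrac12\sum_n(\delta_n\alpha_n^{max})^2 .
\]
Take expectations, apply \eqref{eq:key} and sum over $t<T$:
\begin{equation}\label{eq:sum}
\E L(T)+VT\hat y_T\le L(0)+T(Vy+B_0).
\end{equation}
As $L(T)\ge0$, the theorem follows.
\end{proof}

\begin{theorem}[{\cite[Theorem~4]{HMN}}, with $B_0$ in place of $B^*$]\label{th:main}
Under (A1) and (A2),
\[
y^*\le\liminf_{T\to\infty}\hat y_T\le\limsup_{T\to\infty}\hat y_T\le y^*+\frac{B_0}{V}.
\]
In particular, \eqref{eq:source} holds for every limit point $\hat y$ of $\hat y_T$. The lower bound needs only (A2), and the upper bound needs only (A1).
\end{theorem}

\begin{proof}
The lower bound holds because the algorithm is feasible. For the upper bound, let $T\to\infty$ in Theorem~\ref{th:comp} and take the infimum over feasible policies.
\end{proof}

This completes the proof, and three remarks follow from it. First, $B_0$ does not depend on $V$. The gap $B_0/V$ thus tends to zero as the battery capacities and $V$ grow, whereas $B^*/V$ never falls below $C_{max}\sum_n(1-\delta_n)\alpha_n^{max}$.

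Second, the proof of Theorem~\ref{th:comp} does not use causality of the competitor. The upper bound also holds against schedules that know the entire future.

Third, a two-sided bound survives without (A2). Assume (A1), and suppose that some balanced policy exists. As the cost is bounded, \eqref{eq:sum} gives $\E L(T)=O(T)$, so $\E|X_k(T)|$ and $\E Z_n(T)$ are $O(\sqrt T)$. By \eqref{eq:X} and \eqref{eq:out}, the algorithm is itself balanced. Both bounds of Theorem~\ref{th:main} then hold for arbitrary line limits, with $y^*$ replaced by the infimum over balanced policies.

\section{Numerical Examples}\label{sec:ex}

The examples below meet the stated modeling conditions of~\cite{HMN}, and each violates \eqref{eq:source}. Both have $K=N=1$ and $E^{min}=0$, and in both
\[
R^{max}=D^{max}=Q_{max}=S_{max}=V=1 .
\]

\subsection{The Upper Bound Without (A1)}

Let $P=0$, $\alpha^{max}=0$, $E^{max}=14$ and $E(0)=3/2$. The prices repeat with period $24$: first $(W,C)=(0,1)$ for $12$ slots, and then $(W,C)=(3,4)$ for $12$ slots. Conditions \eqref{eq:V} and (A2) hold, $X=E-5$, and $B^*=1/2$.

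The algorithm buys one unit if $E<5-C$, sells one unit if $E>5-W$, and is idle strictly between these thresholds. In each period the level rises from $3/2$ to $9/2$ and returns, so $\hat y=(3-9)/24=-1/4$. Buying one unit in every cheap slot and selling one in every expensive slot is feasible and has average cost $-1$. Hence
\[
y^*+B^*/V\le-1/2<\hat y .
\]

\subsection{The Lower Bound Without (A2)}

Let $E^{max}=3$, $\alpha=\alpha^{max}=\delta=1$, $W=W_{min}=200$ and $C=C_{max}=201$. Let $P(t)$ be i.i.d.\ and uniform on $\{0,2\}$. Conditions \eqref{eq:V} and (A1) hold, and $B_0=2$. The policy $b=0$, $I=1-P/2$ is feasible, so $y^*$ is finite.

The policy $b=P-1$, $I=1$ is balanced and sells one unit in every slot. Theorem~\ref{th:comp} therefore gives $\limsup\hat y_T\le-198$.

Any feasible policy has a net export of at most $4$ units over four consecutive slots. With probability $1/16$ all four slots have $P=0$, and the net export is then at most the battery capacity of $3$ units. Since $c\ge200\,G$,
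\[
y^*\ge200\bigl(-1+\tfrac1{64}\bigr)>-197>\limsup\hat y_T .
\]
Here the algorithm undercuts the optimum by breaking the battery limits.

\section{Related Work}\label{sec:related}

The algorithm and the statement \eqref{eq:source} are due to Huang, Mao and Nelms~\cite{HMN}. Squaring the queues and telescoping is the drift-plus-penalty method, presented in Neely's monograph~\cite{NeelyBook}. Shifting a battery level so that price thresholds enforce its capacity goes back at least to Urgaonkar et al.~\cite{Urgaonkar}. Qin et al.~\cite{Qin} choose the shift from bounds on the slopes of a convex cost, and Theorem~\ref{th:feas} applies the same principle. Sun, Dong and Liang~\cite{Sun} analyze a related algorithm with storage and flexible loads through a relaxed problem, assuming i.i.d.\ inputs and unlimited trading. Gaps of order $1/V$ are standard in this literature.

The shortest analysis in the Lyapunov framework that we know is that of Neely~\cite[Sec.~II]{NeelySimple}. It forms the convex set of expectation vectors achievable by randomized one-slot decisions, and quotes from~\cite{NeelyBook} that the optimal cost is attained in its closure. It then approximates an optimal point by randomized decisions. Our random slot is an explicit form of his observation that time averages lie in this set. Because the slot is substituted directly, the set, its closure and the quoted characterization are no longer needed.

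The reading of queues as Lagrange multipliers is developed by Huang and Neely~\cite{HuangNeely}. The closest precedent for our comparison step is the weak-duality analysis of online allocation by Balseiro, Lu and Mirrokni~\cite{BLM}, recently applied to battery degradation in~\cite{Umenberger}. That analysis concerns budgets that cannot be replenished, and combines a dual function with a stopping time and a regret bound for mirror descent. Inequality \eqref{eq:key} is weak duality in probabilistic form, derived with the classical device of an independent second sample~\cite{VC}. We claim none of these ingredients as new. The contribution is their combination into a direct proof of both sides of \eqref{eq:source}, together with the sharper constant and the counterexamples.

\section{Conclusion}\label{sec:con}

For i.i.d.\ inputs and inactive line limits, the cost bound of Huang, Mao and Nelms follows from the slopes of the trading cost, one comparison with an independent random slot, and one telescoping sum. The argument replaces $B^*$ by a constant $B_0\le B^*$ that does not depend on $V$. The bound can fail if either assumption is removed.

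\end{document}
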